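# A short correctness proof of the Rectangular Decomposition Algorithm for planar location problems with the Manhattan norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the unconstrained problem of simultaneously minimizing the Manhattan distances to finitely many points in the plane. Alzorba, Günther, Popovici and Tammer showed that their Rectangular Decomposition Algorithm returns exactly the efficient solutions of this problem. We give a short, self-contained proof of their theorem, with no general position assumption. It uses only the triangle inequality and elementary facts about real intervals. We also obtain a short proof of their criterion for deleting a single objective.

## 1. Introduction

A new facility is often required to be close to several existing ones. If no weights are prescribed for the individual distances, one asks for all locations at which no distance can be decreased without increasing another. For the Manhattan norm in the plane, these efficient locations were described by Wendell, Hurter and Lowe [11], Chalmet, Francis and Kolen [3], and Gerth and Pöhler [8]. For general norms see Durier and Michelot [7].

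The *Rectangular Decomposition Algorithm* of Alzorba, Günther, Popovici and Tammer [1, 2] discards superfluous facilities, tests the points of a grid, and assembles rectangles and vertical segments. The main theorem [1, Theorem 18] states that both the reduced problem and the output reproduce the original efficient set. Its proof passes through eleven lemmas and two further theorems, and it relies on four substantial outside results:

- the Gerth–Pöhler representation of the efficient set [8];
- the equality of the efficient and properly efficient sets [11];
- the form of the solution sets of weighted sum problems [9];
- the convexity and adjacency properties in [11, Corollaries 1–3].

Our aim is a proof that needs none of these results. We start from the fact that a point is efficient exactly when, for each facility, it lies on a shortest path from that facility to some facility. This criterion is not new. It goes back to [3] and appears in the work of Chepoi, Nouioua, Thiel and Vaxès [4, 5]. Its sufficiency is the standard minimality argument for tight spans (Isbell [10], Dress [6]). We prove the criterion in full, together with a reformulation by quadrants that is close to the descriptions in [8, 11].

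Our contribution is the short passage from this criterion to the theorem. We examine vertical sections *one facility at a time*. Each facility restricts the ordinate to an interval, and these intervals are nested on neighbouring grid lines. This observation replaces both the scalarization and the adjacency arguments. Building the efficient set line by line is itself an old idea [3]. All comparisons and statement numbers refer to the report [1]; we have not examined the full text of the journal version [2].

Section 2 fixes the notation. Section 3 contains the efficiency criterion and the description of the sections, and Section 4 treats the removal of objectives. We recall the algorithm in Section 5, prove its correctness in Section 6, and compare the two proofs in Section 7.

## 2. Preliminaries

Let $A\subseteq\mathbb R^2$ be a nonempty finite set, whose elements are called *facilities*, and let $d(z,w):=|z_1-w_1|+|z_2-w_2|$. We consider the problem

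$$\big(d(z,a)\big)_{a\in A}\ \to\ \operatorname*{v-min}_{z\in\mathbb R^2}.\tag{$\mathcal P_A$}$$

**Definition 1.** *A point $w$ dominates $z$ if $d(w,a)\le d(z,a)$ for all $a\in A$, with strict inequality for at least one $a$. A point is efficient if no point dominates it. The set of efficient points is denoted by $\operatorname{Eff}(\mathcal P_A)$.*

Every facility $a$ is efficient, since $d(w,a)\le d(a,a)$ forces $w=a$.

Let $\mathcal N(A)$ be the smallest closed axis-parallel rectangle containing $A$, possibly degenerate. For $a,b\in\mathbb R^2$ put

$$R(a,b):=\operatorname{conv}\{a_1,b_1\}\times\operatorname{conv}\{a_2,b_2\}.$$

Adding the contributions of the two coordinates gives

$$d(a,z)+d(z,b)=d(a,b)\qquad\text{for all } z\in R(a,b).\tag{1}$$

As in [1], we number the closed quadrants by

$$K_1:=\mathbb R_+\times\mathbb R_+,\qquad K_2:=-K_1,\qquad K_3:=\mathbb R_-\times\mathbb R_+,\qquad K_4:=-K_3,$$

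and define $\psi(r)$ by $K_{\psi(r)}=-K_r$. The sets of minimal facilities and their union are

$$T_r:=\operatorname{MIN}(A,K_r)=\{a\in A\mid A\cap(a-K_r)=\{a\}\},\qquad \tilde A:=\bigcup_{r=1}^4T_r.$$

For $a\in A$, a point of $A\cap(a-K_r)$ farthest from $a$ belongs to $T_r$. Thus $T_r\subseteq A\subseteq T_r+K_r$, and therefore

$$A+K_r=T_r+K_r,\qquad A+\operatorname{int}K_r=T_r+\operatorname{int}K_r\qquad(r=1,\dots,4).\tag{2}$$

## 3. Properties of the set of efficient points

We call $b\in A$ a *partner of $a\in A$ at $z$* if $z\in R(a,b)$. The choice $b=a$ is allowed.

**Lemma 2.** *For $z\in\mathbb R^2$ the following conditions are equivalent:*

1°. *$z\in\operatorname{Eff}(\mathcal P_A)$.*

2°. *Every facility has a partner at $z$.*

3°. *$z\in\mathcal N(A)$, and for $r=1,\dots,4$,*

$$z\in A-\operatorname{int}K_r\ \Longrightarrow\ z\in A+K_r.\tag{3}$$

*Proof.* "1° ⟹ 2°": Suppose that $a\in A$ has no partner. Choose $\varepsilon>0$ smaller than all nonzero numbers $|b_k-z_k|$ with $b\in A$ and $k\in\{1,2\}$. Define $w$ by

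$$w_k:=z_k+\varepsilon\operatorname{sgn}(a_k-z_k),\qquad\text{where }\operatorname{sgn}0=0.$$

Let $b\in A$. Since $z\notin R(a,b)$, there is a coordinate $k$ in which $a_k$ and $b_k$ lie strictly on the same side of $z_k$. Moving from $z$ to $w$ decreases this summand of the distance to $b$ by $\varepsilon$, and increases the other summand by at most $\varepsilon$. For $b=a$ the other summand does not increase. Hence $w$ dominates $z$.

"2° ⟹ 1°": Suppose that $w$ dominates $z$, with $d(w,a)<d(z,a)$. For a partner $b$ of $a$, equation (1) gives the contradiction

$$d(a,b)\le d(a,w)+d(w,b)<d(a,z)+d(z,b)=d(a,b).$$

"2° ⟺ 3°": Both conditions imply $z\in\mathcal N(A)$, so assume this. A facility on the vertical line through $z$ then has a highest or a lowest facility as a partner. A facility on the horizontal line through $z$ has a leftmost or a rightmost one. Any other facility lies in $z+\operatorname{int}K_r$ for some $r$, and its partners are exactly the facilities in $z-K_r$. Their existence is what (3) requires. □

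Next we describe the vertical sections

$$E(t):=\{y\in\mathbb R\mid (t,y)\in\operatorname{Eff}(\mathcal P_A)\}.$$

Their convexity was already known to Wendell, Hurter and Lowe [11].

**Lemma 3.** *Let $x_1<\dots<x_q$ be the distinct abscissae of the facilities, and let $Y$ be the set of their ordinates.*

1°. *Each $E(x_i)$ is a nonempty compact interval with endpoints in $Y$.*

2°. *If $x_i<t<x_{i+1}$, then $E(t)=E(x_i)\cap E(x_{i+1})\neq\emptyset$.*

*Proof.* By condition 2° of Lemma 2, for every real $t$ we have

$$E(t)=\bigcap_{a\in A}J_a(t),\qquad\text{where}\quad J_a(t):=\bigcup_{\substack{b\in A\\ t\in\operatorname{conv}\{a_1,b_1\}}}\operatorname{conv}\{a_2,b_2\}.$$

1°. The intervals forming $J_a(t)$ all contain $a_2$. Thus $J_a(t)$ is empty or a compact interval with endpoints in $Y$, and the same follows for $E(t)$. The set $E(x_i)$ is nonempty because facilities are efficient.

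2°. Let $a_1\le x_i$. For $b\in A$, each of the conditions $t\in\operatorname{conv}\{a_1,b_1\}$ and $x_{i+1}\in\operatorname{conv}\{a_1,b_1\}$ means $b_1\ge x_{i+1}$, which implies $x_i\in\operatorname{conv}\{a_1,b_1\}$. Hence

$$J_a(t)=J_a(x_{i+1})\subseteq J_a(x_i).$$

For $a_1\ge x_{i+1}$ the same holds with $x_i$ and $x_{i+1}$ exchanged. In both cases $J_a(t)=J_a(x_i)\cap J_a(x_{i+1})$. Intersecting over $a$ gives the asserted equality.

To find a point of $E(t)$, let $b$ be a lowest facility to the left of the line with abscissa $t$, and let $c$ be a lowest facility to its right. By symmetry assume $b_2\le c_2$. At $(t,c_2)$, every facility on the left has the partner $c$, and every facility on the right has the partner $b$. So $c_2\in E(t)$. □

## 4. Removing objectives

The first part of the next theorem justifies the reduction made by the algorithm. The second part is [1, Theorem 11] and is not needed for the correctness proof.

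**Theorem 4.** *Let $A\subseteq\mathbb R^2$ be finite and nonempty.*

1°. *If $\tilde A\subseteq B\subseteq A$, then $\mathcal N(B)=\mathcal N(A)$ and $\operatorname{Eff}(\mathcal P_B)=\operatorname{Eff}(\mathcal P_A)$.*

2°. *If $\operatorname{card}A\ge2$ and $a\in A$, then $\operatorname{Eff}(\mathcal P_{A\setminus\{a\}})=\operatorname{Eff}(\mathcal P_A)$ holds if and only if $a\notin\tilde A$.*

*Proof.* 1°. By (2), replacing $A$ with $B$ changes none of the sets $A\pm K_r$ and $A\pm\operatorname{int}K_r$. In particular $A\subseteq(B+K_1)\cap(B-K_1)\subseteq\mathcal N(B)$, so $\mathcal N(B)=\mathcal N(A)$. Thus condition 3° of Lemma 2 is the same for $A$ and $B$.

2°. Put $B:=A\setminus\{a\}$. If $a\notin\tilde A$, apply 1°. Now suppose that $a\in\tilde A$ and that the two efficient sets agree. After reflecting the axes we may assume $a\in T_1$, so every $b\in B$ exceeds $a$ in some coordinate. For small $\varepsilon>0$, the point $z:=a+(\varepsilon,\varepsilon)$ therefore satisfies

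$$d(z,b)\le d(a,b)\qquad\text{for all } b\in B.$$

Since $a\in\operatorname{Eff}(\mathcal P_A)=\operatorname{Eff}(\mathcal P_B)$, all these inequalities are equalities. Hence $z$ also belongs to $\operatorname{Eff}(\mathcal P_B)=\operatorname{Eff}(\mathcal P_A)$. By Lemma 2, $a$ has a partner $b\in A$ at $z$, and (1) gives $d(z,b)=d(a,b)-2\varepsilon$. This is impossible both for $b=a$ and for $b\in B$. □

**Remark 1.** Assertion 2° does not extend to the simultaneous deletion of several facilities. If $A$ consists of the vertices of $[0,1]^2$, then $\tilde A=A$. Nevertheless, by Lemma 2, both $A$ and $\{(0,0),(1,1)\}$ have the efficient set $[0,1]^2$.

## 5. Formulation of the algorithm

We recall [1, Algorithm 2], writing its Boolean instructions as a single condition.

**Algorithm 1 (Rectangular Decomposition Algorithm [1]).**

*Input:* A nonempty finite set $A\subseteq\mathbb R^2$.

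*Step 1.* Determine $T_1,\dots,T_4$.

*Step 2.* Form $\tilde A=T_1\cup\dots\cup T_4$.

*Step 3.* List the distinct abscissae $x_1<\dots<x_q$ and ordinates $y_1<\dots<y_n$ of the points of $\tilde A$.

*Step 4.* Let $e^1:=(x_1,y_1)$, $e^2:=(x_q,y_n)$, $e^3:=(x_q,y_1)$ and $e^4:=(x_1,y_n)$. For $r=1,\dots,4$ put

$$\tilde T_r:=T_{\psi(r)}\cap(e^r+\operatorname{int}K_r),\qquad O_r:=\tilde T_r-\operatorname{int}K_r,\qquad F_r:=\tilde T_r-K_r.$$

Let $\mathcal C_i$ consist of those $y_j$ for which $z=(x_i,y_j)$ satisfies

$$\big(z\in F_r\cap F_{r+1}\quad\text{or}\quad z\notin O_r\cup O_{r+1}\big)\qquad\text{for both } r=1\text{ and } r=3.\tag{4}$$

*Step 5.* Put $m_i:=\min\mathcal C_i$ and $M_i:=\max\mathcal C_i$. If $q=1$, let $\mathcal R_1^*:=\{x_1\}\times[m_1,M_1]$ and $\mathcal R_2^*:=\emptyset$. Otherwise put

$$\ell_i:=\max\{m_i,m_{i+1}\},\qquad u_i:=\min\{M_i,M_{i+1}\}\qquad(1\le i<q),$$

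$$\mathcal R_2^*:=\bigcup_{i=1}^{q-1}[x_i,x_{i+1}]\times\operatorname{conv}\{\ell_i,u_i\}.$$

Set $(\ell_0,u_0):=(\ell_1,u_1)$ and $(\ell_q,u_q):=(\ell_{q-1},u_{q-1})$. Let $\mathcal R_1^*$ be the union of all segments $\{x_i\}\times[\alpha,\beta]$ such that $1\le i\le q$, $\alpha<\beta$, and $(\alpha,\beta)$ is one of the pairs

$$\big(m_i,\min\{\ell_{i-1},\ell_i\}\big),\qquad\big(\max\{u_{i-1},u_i\},M_i\big),\qquad(u_i,\ell_{i-1}),\qquad(u_{i-1},\ell_i).\tag{5}$$

For $i\in\{1,q\}$ only the first two pairs are used.

*Output:* $\mathcal R_1^*\cup\mathcal R_2^*$.

**Remark 2.** Parts (a) and (b) of Step 4 in [1] evaluate the two alternatives in (4) for $r=1$. Parts (c) and (d) do so for $r=3$. Our $\ell_i$ and $u_i$ are the numbers $\underline{\mathcal C_i}$ and $\overline{\mathcal C_i}$ from the proof of [1, Theorem 18]. In Step 5 of [1] the two definitions appear interchanged. Remark 3 below shows that both readings give the same union.

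## 6. Analysis of the algorithm

We first identify the test in Step 4 with the efficiency criterion.

**Lemma 5.** *A point $z\in\mathcal N(A)$ satisfies (4) if and only if $z\in\operatorname{Eff}(\mathcal P_A)$.*

*Proof.* Since $O_r\subseteq F_r$, condition (4) is equivalent to the four implications

$$z\in O_r\ \Longrightarrow\ z\in F_{\psi(r)}\qquad(r=1,\dots,4).\tag{6}$$

By Lemma 2 it suffices to show that (6) and (3) are equivalent for each $r$. By reflection we may take $r=1$. Write $\le$ and $<$ for inequalities that hold in both coordinates. By (2), implication (3) says:

> if $z<a$ for some $a\in T_2$, then $b\le z$ for some $b\in T_1$.

Implication (6) says the same, with the additional requirements $e^1<a$ in the hypothesis and $b<e^2$ in the conclusion. Now $e^1$ and $e^2$ are the lower left and upper right corners of $\mathcal N(\tilde A)=\mathcal N(A)$. So both requirements hold automatically, because $e^1\le z<a$ and $b\le z<a\le e^2$. □

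We can now prove [1, Theorem 18].

**Theorem 6.** *For every nonempty finite set $A\subseteq\mathbb R^2$, Algorithm 1 is well defined, and its output satisfies*

$$\operatorname{Eff}(\mathcal P_A)=\operatorname{Eff}(\mathcal P_{\tilde A})=\mathcal R_1^*\cup\mathcal R_2^*.$$

*Proof.* The first equality follows from Theorem 4, 1°. For the second we apply Lemma 3 to $\tilde A$ and compare the vertical sections at each abscissa $t$. For $t\notin[x_1,x_q]$ both sections are empty, by Lemma 2.

Lemma 5 gives $\mathcal C_i=E(x_i)\cap\{y_1,\dots,y_n\}$. By Lemma 3, 1°, this set is nonempty and

$$E(x_i)=[m_i,M_i].$$

This settles the case $q=1$, so let $q\ge2$. By Lemma 3, 2°, consecutive intervals $E(x_i)$ and $E(x_{i+1})$ meet. Hence $\ell_i\le u_i$, and their intersection is $[\ell_i,u_i]$.

*Case 1:* $x_i<t<x_{i+1}$. The section of the output is $[\ell_i,u_i]$, which equals $E(t)$ by Lemma 3, 2°.

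*Case 2:* $t=x_i$. The section of $\mathcal R_2^*$ is the union of the two subintervals $[\ell_{i-1},u_{i-1}]$ and $[\ell_i,u_i]$ of $E(x_i)$. In particular all entries in (5) lie in $E(x_i)$, so the section of the output is contained in $E(x_i)$. Conversely, a point of $E(x_i)$ outside the two subintervals lies below both, above both, or between them. It is then covered by the first pair in (5), by the second, or by one of the last two, respectively. For $i\in\{1,q\}$ the subintervals coincide, so no point lies between them. □

**Remark 3.** Suppose that $\ell_i$ and $u_i$ are exchanged throughout Step 5. Then $\mathcal R_2^*$ is unchanged. In each pair in (5), the first entry can only decrease and the second can only increase, while both remain in $E(x_i)$. Thus $\mathcal R_1^*$ can only grow within the efficient set, and Theorem 6 holds for this reading too.

## 7. Concluding remarks

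We have proved the correctness theorem and the deletion criterion of [1] directly from the definition of efficiency. Repeated coordinates and degenerate rectangles are included, and no cited result is used in the proofs. The simplifications are the following:

- The small displacement and the triangle inequality in Lemma 2 replace the Gerth–Pöhler representation.
- The identity $J_a(t)=J_a(x_i)\cap J_a(x_{i+1})$ and one explicit efficient point determine the efficient set between neighbouring grid lines. Proper efficiency, weighted sum problems and adjacency results [1, Lemmas 3, 8 and 15–17] are no longer needed.
- The reduction to $\tilde A$ and the grid test are both read off from (2) and (3). This removes the hull and closure computations in [1, Lemmas 5, 9, 10, 12 and 13].
- A single diagonal displacement replaces the four subcases in the proof of [1, Theorem 11].
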